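# The Worst-Case Value of Stochastic Modeling in Programs with Nonnegative Uncertain Profits

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who knows only the means of uncertain profit coefficients usually solves the mean value problem. Delage, Arroyo and Ye showed that this maximizes worst-case expected profit, and asked how much more a full stochastic model could earn. We study the worst-case answer, as a ratio, when the feasible set is compact and profit is the inner product of $d$ nonnegative random coefficients with $d$ nonnegative activity levels. Integer variables and arbitrary dependence are allowed, and decisions may be randomized.

The mean value solution can lose a factor $d$. With two stages, another decision that uses only the mean loses at most $\sqrt d$. For linear programs it is deterministic and comes from one convex quadratic program. With any number of stages, some first-stage decision loses at most $d^{2/3}$, provided that later decisions use the true model. Both bounds are tight up to constants, the second already for three stages, and no finite number of further moments improves their order. If the model is never learned and only updated conditional means are observed, the best worst-case loss lies between $\Omega(d^{11/16})$ and $d^{3/4}$. The bounds $d^{2/3}$ and $d^{3/4}$ are existence results. For sequential fractional packing we give an explicit forecast-based policy with logarithmic loss.

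## 1 Introduction

Forecasts of expected values are routinely available, whereas a credible joint distribution is expensive to build. Delage, Arroyo and Ye [8] asked what that expense buys when uncertainty affects only the objective. They proved that the solution of the mean value problem (MVP) is distributionally robust. They then defined the value of stochastic modeling (VSM) of a decision as its largest regret against a planner who knows the distribution. They found the VSM hard to evaluate and bounded it numerically.

Their work leaves open whether the regret of the MVP solution is really the price of not having a model. Part of it might be avoidable by a better use of the same means. Only the regret of the best model-free decision can be attributed to the model.

In this paper we measure regret as a ratio and determine its worst-case order for first-stage decisions. We assume $d$ nonnegative coefficients, nonnegative activity levels and a compact feasible set, and we allow randomization. The table gives the worst-case ratio of the optimal expected profit to the profit obtained.

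| Decision rule | Lower bound | Upper bound |
|---|---|---|
| MVP solution | $(1-\epsilon)d$ | $d$ |
| Best mean-only first decision, two stages | $\lfloor\sqrt d\rfloor/2$ | $\sqrt d$ |
| Best mean-only first decision, $T\ge3$ stages, model known afterwards | $d^{2/3}/12$ | $d^{2/3}$ |
| Best policy that sees only conditional means, $T\ge7$ stages | $\Omega(d^{11/16})$ | $d^{3/4}$ |

Thus the robust decision can be polynomially worse than another decision based on the same information. None of the upper bounds depends on the horizon, the size of the program or the number of scenarios. The multistage bounds come from exchange inequalities, which limit how badly two planners with different models can both do when each adopts the other's decisions. These are worst-case results over programs. They do not sharpen the numerical bounds of [8] for a particular instance with little dispersion.

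Our work is related to the value of the stochastic solution of Birge [4], which compares the MVP solution with the optimum of one given model. Bertsimas and Goyal [2] obtained a factor of two for static robust solutions under right-hand side uncertainty and symmetry conditions. In [3] they proved a square-root bound for affine policies in two-stage robust optimization. Those results restrict the recourse, whereas we restrict knowledge of the distribution. We know of no earlier sublinear mean-only guarantee for general programs with uncertain profits.

The closest results on limited information concern optimal stopping. For $d$ independent rewards, Correa et al. [6] showed that means secure a $\Theta(1/\log d)$ fraction of the prophet's value and that higher moments do not help. Cristi, Russo and Zhang [7] extended such impossibility results to other problems. For correlated rewards, AmaniHamedani et al. [1] approach the optimal stopping rule by repeatedly improving a martingale certificate. Our table shows that general programs behave differently from stopping problems. Our proofs use the familiar device of passing to a prior by minimax and imitating a sampled optimum; compare posterior matching [11] and Thompson sampling [12].

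Section 2 gives the setting. Section 3 treats first-stage decisions, Section 4 treats policies that never learn the model, and Section 5 considers resource allocation. Some proofs are deferred to the appendices.

## 2 Stochastic Programming with Nonnegative Profits

A plan $x=(x_1,\dots,x_T)$ is chosen in stages from a nonempty compact set $\mathcal P$ in a Euclidean space. Its profit is $\xi^{\mathsf T}a(x)$, where $a:\mathcal P\to\mathbb R^d$ is continuous and $\xi$ is random with known mean $\mu$. Bounded mixed-integer linear programs are the main example. The mean value problem is

$$\text{(MVP)}\qquad L:=\max_{x\in\mathcal P}\ \mu^{\mathsf T}a(x).$$

A *model* $F$ is a finite scenario tree of any size, with its root at stage 1 and its leaves at stage $T$. Each leaf $v$ has a probability $P(v)>0$ and a vector $\xi(v)$, and $\mathbb E_F[\xi]=\mu$. Nodes may represent any information. Coefficients still unrevealed at stage $T$ are replaced by their conditional means. A policy assigns a decision to each node so that every path from the root to a leaf gives a plan in $\mathcal P$.

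Let $s_F$ be the optimal expected profit under $F$. Let $V_F(x_1)$ be the optimum among policies that start with $x_1$. This function is upper semicontinuous, because policies on a finite tree form a compact set. A *lottery* $\lambda$ is a Radon probability measure on decisions, and $V_F(\lambda):=\int V_F\,d\lambda$. The relative VSM of $\lambda$ is

$$\mathcal R(\lambda):=\sup_F\ \frac{s_F}{V_F(\lambda)}.$$

The VSM of [8] uses the difference of these two quantities in place of their ratio.

**Assumption 2.1.** *We have $a(x)\ge0$ on $\mathcal P$, $\xi\ge0$ in every model, $\mu>0$ and $L>0$.*

This assumption holds throughout, except in Section 3.4.

**Remark 2.1.** *Costs and signed coefficients are covered when total profit is nonnegative on a polyhedral support. Suppose that profit is $\pi_0(x)+\eta^{\mathsf T}\pi(x)$, with $\pi_0$ and $\pi$ continuous, and is nonnegative for every plan whenever $W\eta\le w$. Suppose also that the mean of $\eta$ satisfies these $m$ inequalities strictly. By Farkas' lemma, profit equals $a_0+a^{\mathsf T}(w-W\eta)$ for some $(a_0,a)\ge0$ with $W^{\mathsf T}a=-\pi(x)$ and $a_0+w^{\mathsf T}a=\pi_0(x)$. Evaluation at the mean shows that these multipliers are bounded. Appending them to $x_T$ gives our setting, with $\xi=(1,w-W\eta)$ and $d=m+1$.*

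Replacing $\xi_j$ by $\xi_j/\mu_j$ and $a_j$ by $\mu_ja_j/L$, we may assume that

$$\mu=\mathbf 1,\qquad L=1,\qquad \mathbf 1^{\mathsf T}a(x)\le1\quad\text{on }\mathcal P.\tag{1}$$

Fix an optimal policy for each model $F$. Write $x_F$ for its first decision and $a(v)$ for its activity vector at leaf $v$. At leaves, define

$$p_j(v):=P(v)\xi_j(v),\qquad z_j(v):=p_j(v)a_j(v).$$

At other nodes, define $p$ and $z$ by summing over the leaves below. Let $z_F$ be the value of $z$ at the root. Then

$$0\le z(v)\le p(v),\qquad z_F\le\mathbf 1,\qquad s_F=\mathbf 1^{\mathsf T}z_F.\tag{2}$$

**Proposition 2.2.** *The first decision $x_{\rm MVP}$ of an MVP solution satisfies $\mathcal R(x_{\rm MVP})\le d$. For every $\epsilon\in(0,1)$, some two-stage linear program has $\mathcal R(x_{\rm MVP})\ge(1-\epsilon)d$.*

*Proof:* The MVP plan earns 1 in every model, and $s_F\le d$ by (2). For the converse, take $x_1\in[0,1]$, $x_2\in\mathbb R^d_+$, $\mathbf 1^{\mathsf T}x_2\le x_1$ and $a(x)=(1-x_1)\mathbf 1/d+(1-\epsilon)x_2$. The MVP selects $x_1=0$, which earns 1. If $\xi$ is $d$ times a uniformly random coordinate vector, then $x_1=1$ earns $(1-\epsilon)d$. □

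## 3 First-Stage Decisions That Use Only the Mean

Our lower bounds use programs that select one of $d$ items by a sequence of choices, so that $a(x)$ is a coordinate vector. Each becomes a linear program with the same values if we send a unit flow through its decision tree, since a fractional policy is then a randomized one. The dimension can be increased by adding unused items.

### 3.1 The Case of Two Stages

For $T=2$, let

$$u_j(x_1):=\max\{a_j(x_1,x_2):(x_1,x_2)\in\mathcal P\}.$$

This is the extent to which $x_1$ leaves the planner able to exploit coefficient $j$. Let $\mathcal U$ be the convex hull of the compact set $\{u:0\le u\le u(x_1)\text{ for some }x_1\}$, and choose

$$\hat u\in\arg\min_{u\in\mathcal U}\ \sum_{j=1}^d\big(2/\sqrt d-u_j\big)_+^2 .$$

By Carathéodory's theorem, a lottery $\hat\lambda$ on at most $d+1$ decisions satisfies $\mathbb E_{\hat\lambda}[u(x_1)]\ge\hat u$.

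**Theorem 3.1.** *Under Assumption 2.1 with $T=2$, the equal mixture of $x_{\rm MVP}$ and $\hat\lambda$ has $\mathcal R\le\sqrt d$. If $\mathcal P$ is a polytope and $a$ is linear, the same bound holds for the midpoint of $x_{\rm MVP}$ and the $x_1$ obtained, in the units (1), from*

$$\begin{array}{ll}\underset{x_1,\,x_2^1,\dots,x_2^d}{\text{minimize}}&\displaystyle\sum_{j=1}^d\big(2/\sqrt d-a_j(x_1,x_2^j)\big)_+^2\\[2mm] \text{subject to}&(x_1,x_2^j)\in\mathcal P,\quad j=1,\dots,d.\end{array}\tag{3}$$

*Conversely, for every $d$, some two-stage linear program has $\mathcal R(\lambda)\ge\lfloor\sqrt d\rfloor/2$ for all lotteries $\lambda$.*

Problem (3) seeks a little flexibility in every direction. It is a convex quadratic program with $d$ copies of the recourse variables.

*Proof:* Fix $F$, and let $a^*$ be the random activity vector of its optimal policy. By (1), the entries of $a^*$ are nonnegative weights with sum at most one. Hence every $x_1$ satisfies

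$$V_F(x_1)\ge\mathbb E_F\Big[\max_j\xi_ju_j(x_1)\Big]\ge\mathbb E_F\Big[\sum_ja_j^*\xi_ju_j(x_1)\Big]=z_F^{\mathsf T}u(x_1).$$

In particular, $V_F(\hat\lambda)\ge z_F^{\mathsf T}\hat u$.

Put $\tau=2/\sqrt d$ and $r_j=(\tau-\hat u_j)_+$. Since $0\le z_F\le u(x_F)$, we have $z_F\in\mathcal U$. First-order optimality of $\hat u$ gives

$$r^{\mathsf T}z_F\le r^{\mathsf T}\hat u\le d\tau^2/4=1.$$

Because $\tau\le r_j+\hat u_j$, it follows that

$$\tau s_F\le r^{\mathsf T}z_F+\hat u^{\mathsf T}z_F\le V_F(x_{\rm MVP})+V_F(\hat\lambda).$$

This proves the first claim. In the linear case the set defining $\mathcal U$ is already convex, so (3) computes $\hat u$ and a single decision that attains it. Concavity of $V_F$ then lets us replace the mixture by the midpoint.

For the converse, take $q=\lfloor\sqrt d\rfloor$ blocks of $q$ items. Stage 1 selects a block, and stage 2 selects an item in it after $\xi$ is revealed. In model $i$, one uniformly random item of block $i$ has coefficient $q$ and the rest of that block have coefficient 0. All other items have coefficient 1. Every model has mean $\mathbf 1$ and optimum $q$. Any first decision earns $(2q-1)/q<2$ on average over the models, and so does any lottery. □

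### 3.2 The Case of Three or More Stages

With more stages, the planner may have to commit before learning which coefficient is large, and the preceding argument fails. One might expect the exponent to approach 1 as the horizon grows. It rises only once.

**Theorem 3.2.** *Under Assumption 2.1, for every $T$, some lottery on first-stage decisions has $\mathcal R\le d^{2/3}$. If $\mathcal P$ is convex and $a$ is linear, a deterministic decision suffices. Conversely, for every $d$, some three-stage linear program has $\mathcal R(\lambda)\ge d^{2/3}/12$ for all lotteries $\lambda$.*

The main step is the following exchange inequality. Its product form is reminiscent of the Erdős–Szekeres theorem on monotone subsequences.

**Lemma 3.3.** *Any two models $F$ and $G$ satisfy*

$$V_F(x_G)\,V_G(x_F)\ge z_F^{\mathsf T}z_G.$$

*Proof:* Let $v$ and $w$ be nodes of $F$ and $G$ at the same stage. At leaves, set

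$$A(v,w)=p(v)^{\mathsf T}a(w),\qquad B(v,w)=p(w)^{\mathsf T}a(v).$$

At earlier stages, with $v'$ and $w'$ ranging over the children of $v$ and $w$, set

$$A(v,w)=\sum_{v'}\max_{w'}A(v',w'),\qquad B(v,w)=\sum_{w'}\max_{v'}B(v',w').$$

A planner facing $F$ can walk down the tree of $G$. On observing $v'$, she moves to a maximizing $w'$ and takes the decision attached to it. This policy is feasible, starts with $x_G$, and earns the value of $A$ at the roots. That value is therefore at most $V_F(x_G)$. Likewise, $B$ at the roots is at most $V_G(x_F)$.

All terms are nonnegative, so expanding the product gives

$$A(v,w)B(v,w)\ge\sum_{v',w'}A(v',w')B(v',w').$$

At leaves, keeping only the diagonal terms gives $A(v,w)B(v,w)\ge z(v)^{\mathsf T}z(w)$. By induction, the product at the roots is at least the sum of $z(v)^{\mathsf T}z(w)$ over all pairs of leaves, which is $z_F^{\mathsf T}z_G$. □

The next lemma, proved in Appendix A, turns pairwise inequalities into one strategy for all models.

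**Lemma 3.4.** *Let $\Sigma$ be a compact Hausdorff space of strategies. For each model $F$, let $W_F:\Sigma\to\mathbb R_+$ be bounded and upper semicontinuous, and extend it to lotteries by integration.*

*(a) Fix targets $g_F$. Suppose that for every finitely supported probability $\omega$ on models, some lottery satisfies $\sum_F\omega_FW_F(\lambda)\ge\sum_F\omega_Fg_F$. Then one lottery satisfies $W_F(\lambda)\ge g_F$ for all $F$.*

*(b) Fix $h_F>0$, probability vectors $\zeta_F\in\mathbb R^d$ and $\alpha\ge1$. Suppose that every finite family of models admits lotteries $\sigma_F$ such that, for all $F,G$ in the family,*

$$W_F(\sigma_G)\,W_G(\sigma_F)\ge h_Fh_G\,(\zeta_F^{\mathsf T}\zeta_G)^{2\alpha}.$$

*Then one lottery satisfies $W_F(\lambda)\ge h_F/d^{\alpha}$ for all $F$.*

*Proof of Theorem 3.2:* Put $\zeta_F=z_F/s_F$ and $C=z_F^{\mathsf T}z_G$. By (2), $C\le\min(s_F,s_G)\le\sqrt{s_Fs_G}$. Lemma 3.3 therefore gives

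$$V_F(x_G)V_G(x_F)\ge \frac{C^2}{\sqrt{s_Fs_G}}=(s_Fs_G)^{3/2}(\zeta_F^{\mathsf T}\zeta_G)^2.$$

Lemma 3.4(b), with $\alpha=1$, yields a lottery such that

$$V_F(\lambda)\ge s_F^{3/2}/d\qquad\text{for all }F.\tag{4}$$

Use $\lambda$ with probability $2/3$ and $x_{\rm MVP}$ otherwise. By the weighted arithmetic–geometric mean inequality, the expected profit is at least

$$\frac13+\frac23\cdot\frac{s_F^{3/2}}d\ge \frac{s_F}{d^{2/3}}.$$

In the convex case $V_F$ is concave and upper semicontinuous, so the barycenter of the lottery does at least as well.

The converse is trivial for $d<8$. Otherwise, Bertrand's postulate gives a prime $q$ with $d^{1/3}/2\le q\le d^{1/3}$. Take $q$ blocks of items, each a copy of the affine plane $\mathbb F_q^2$. Stage 1 selects a block and one of the $q+1$ directions. Stage 2 selects a line with that direction, and stage 3 selects a point on it.

There is one model for each block $i$ and direction $h$. A uniformly random point $g$ of block $i$ has coefficient $q^2$, and the other points of that block have coefficient 0. All other items have coefficient 1. Stage 2 reveals the line through $g$ with direction $h$, and stage 3 reveals $g$.

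The decision $(i,h)$ earns $q^2$. A decision $(i,h')$ with $h'\ne h$ earns $q$, because any line it can select meets the revealed line in one point, which is $g$ with probability $1/q$. A decision in another block earns 1. On average over the models, every decision therefore earns less than

$$\frac{q^2}{q(q+1)}+\frac qq+1<3.$$

Hence $\mathcal R(\lambda)\ge q^2/3\ge d^{2/3}/12$. □

Inequality (4) separates the value of the stochastic solution from the value of the model. When $s_F$ is within a constant factor of its largest possible value $d$, a first decision taken without the model already secures a constant fraction of the optimum.

**Remark 3.1.** *Suppose it is also known that $\xi\le\Lambda\mu$, where $\Lambda\ge1$. Then the MVP solution loses at most $\Lambda$. Our two examples have $\Lambda=q$ and $\Lambda=q^2$, and $q$ may be chosen smaller. The best worst-case ratio is therefore $\Theta(\min\{\Lambda,\sqrt d\})$ for two stages and $\Theta(\min\{\Lambda,d^{2/3}\})$ for more. Below these thresholds, the MVP solution recommended in [8] has the optimal worst-case order.*

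### 3.3 The Case of Known Higher Moments

It is shown in [8] that covariance information need not change the robust decision. Higher moments also fail to improve the order of the worst-case ratio.

**Proposition 3.5.** *For every finite $k$, the lower bounds in Theorems 3.1 and 3.2 remain valid when the lottery may depend on all mixed moments of $\xi$ of degree at most $k$.*

The proof, in Appendix B, uses rare large coefficients. It does not apply under a fixed bound $\Lambda$.

### 3.4 The Case of Arbitrary Support

In Remark 2.1, $d$ counts the inequalities describing the support. For two stages, a sublinear bound also holds in terms of dimension alone.

**Proposition 3.6.** *Let $T=2$ and $L>0$. In place of Assumption 2.1, suppose that all models are supported on a set $\mathcal S\subseteq\mathbb R^d$ and that $\xi^{\mathsf T}a(x)\ge0$ on $\mathcal S\times\mathcal P$. Then some lottery has $\mathcal R\le3d^{2/3}$.*

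The proof is in Appendix C. We do not know whether this exponent can be lowered to $1/2$.

## 4 The Value of Stochastic Modeling over Point Forecasts

So far, decisions after the first have used the true model. We now withhold it at every stage. A *forecast policy* chooses $x_t$ as a function of $m_1,\dots,m_t$ only, where $m_t$ is the conditional mean of $\xi$ at stage $t$. The planner knows the current forecast but not how it may be revised.

Deterministic forecast policies form a closed subset of a product of copies of $\mathcal P$, with one copy for each forecast sequence. They are thus a compact Hausdorff space. The expected profit $W_F$ is continuous on this space, since a model produces finitely many sequences.

### 4.1 Upper Bounding the Loss

**Theorem 4.1.** *Under Assumption 2.1, for every $T$, some lottery on forecast policies earns at least $s_F/d^{3/4}$ in every model $F$.*

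The walk in Lemma 3.3 is no longer available, because its maximizations use the true model. We replace it by a random walk. Given a model $G$, the policy $\sigma_G$ starts at the root of $G$. On seeing $m_t$, it moves from $w_{t-1}$ to the child $w_t$ with probability

$$\frac{m_t^{\mathsf T}z(w_t)}{m_t^{\mathsf T}z(w_{t-1})}.\tag{5}$$

If the denominator vanishes, it moves to a fixed child. It always takes the decision attached to its current node.

**Lemma 4.2.** *Any two models satisfy*

$$W_F(\sigma_G)\,W_G(\sigma_F)\ge\frac{(z_F^{\mathsf T}z_G)^3}{s_Fs_G}.$$

*Proof:* We may assume that $C=z_F^{\mathsf T}z_G>0$. Let $v$ and $w$ denote leaves of $F$ and $G$, with stage-$t$ ancestors $v_t$ and $w_t$. Define two probability distributions on pairs of leaves:

$$R(v,w)=\frac{z(v)^{\mathsf T}z(w)}{C},\qquad Q(v,w)=\frac{p(v)^{\mathsf T}z(w)}{s_G}.$$

By (2), $R\le(s_G/C)Q$. Thus the relative entropy of $R$ with respect to $Q$ is at most $\log(s_G/C)$. All expectations and entropies $H$ below are taken under $R$. Every argument of a logarithm is positive on its support.

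The forecast at $v_t$ is proportional to $p(v_t)$, so (5) equals $Q(w_t\mid v_t,w_{t-1})$. In scenario $v$, the policy $\sigma_G$ therefore reaches $w$ with probability

$$K(w\mid v)=\prod_{t=2}^TQ(w_t\mid v_t,w_{t-1}).$$

Apply the chain rule for relative entropy in the order $v_2,w_2,v_3,w_3,\dots$, and discard the nonnegative terms belonging to the $v_t$. This gives

$$\mathbb E\log K(w\mid v)\ge-\sum_tH(w_t\mid v_t,w_{t-1})-\log(s_G/C).$$

Since $W_F(\sigma_G)\ge\mathbb E\big[K(w\mid v)\,p(v)^{\mathsf T}a(w)/R(v,w)\big]$, Jensen's inequality yields

$$\log W_F(\sigma_G)\ge H(v,w)+\mathbb E\log\big(p(v)^{\mathsf T}a(w)\big)-\sum_tH(w_t\mid v_t,w_{t-1})-\log\frac{s_G}{C}.\tag{6}$$

Add (6) to the same inequality with $F$ and $G$ exchanged. Because

$$\big(p(v)^{\mathsf T}a(w)\big)\big(p(w)^{\mathsf T}a(v)\big)\ge C\,R(v,w),$$

the two expected logarithms sum to at least $\log C-H(v,w)$. Because conditioning reduces entropy,

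$$H(w_t\mid v_t,w_{t-1})+H(v_t\mid w_t,v_{t-1})\le H(v_t,w_t\mid v_{t-1},w_{t-1}),$$

and the right-hand sides sum to $H(v,w)$. The entropies cancel, leaving the lower bound $3\log C-\log(s_Fs_G)$. □

*Proof of Theorem 4.1:* A finite family of models produces finitely many forecast histories. On that family, each $\sigma_G$ is therefore equivalent to a finite lottery on deterministic forecast policies. By Lemma 4.2, Lemma 3.4(b) applies with $h_F=s_F^2$, $\zeta_F=z_F/s_F$ and $\alpha=3/2$. Some lottery thus earns at least $s_F^2/d^{3/2}$ in every model. Its equal mixture with the fixed MVP plan earns at least $(1+s_F^2/d^{3/2})/2\ge s_F/d^{3/4}$. □

### 4.2 Lower Bounding the Loss

**Proposition 4.3.** *Let $d=q^{16}$, where $q$ is a prime power. There is a seven-stage program satisfying Assumption 2.1 in which every lottery on forecast policies loses a factor of at least $d^{11/16}/24$ in some model.*

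The construction is in Appendix D. Since $11/16>2/3$, never learning the model is polynomially more costly, in the worst case, than learning it after the first stage.

## 5 Application to Sequential Resource Allocation

The polynomial losses above come from early choices that restrict which later options can be combined. The loss is much smaller when a decision only consumes a few given resources.

Items $j=1,\dots,d$ arrive in order. After seeing $\xi_j\ge0$, the planner accepts a fraction $y_j\in[0,1]$ and earns $\xi_jy_j$. The constraints are $\sum_jA_{ij}y_j\le1$, where $A\ge0$ is known. Item $j$ uses $\Delta_j\ge1$ resources, and rewards may be arbitrarily dependent. We drop the normalization (1) and put

$$\kappa:=\max\Big\{e,\ \frac1L\sum_j\Delta_j\mu_j\Big\}.$$

If every row of $A$ sums to at most $\rho$, where $\rho\ge1$, then $\mathbf 1/\rho$ is feasible. In that case $\kappa\le\max\{e,\rho\max_j\Delta_j\}$, regardless of the numbers of items and resources.

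**Theorem 5.1.** *In this fractional packing problem, an explicit deterministic forecast policy earns at least $s_F/(1+\ln\kappa)$ in every model $F$.*

The policy combines exponential resource prices from online packing [5] with multiplicative martingale bounds [9] and the multiplicative decomposition used in [10]. Each resource has its own martingale. We claim no novelty for the optimal stopping case, which is close in spirit to [1]. Even there a logarithmic loss is necessary, by [6] and the classical factor-two prophet inequality.

*Proof:* Let $\xi_{ij}=\xi_j$ if $A_{ij}>0$, and $\xi_{ij}=0$ otherwise. Let $R_{ij}$ be the forecast of $\sum_{l>j}\xi_{il}$ when item $j$ is decided, and let $R_{i0}=\mathbb E\sum_l\xi_{il}$. Define

$$N_{i0}=R_{i0},\qquad N_{ij}=N_{i,j-1}\,\frac{\xi_{ij}+R_{ij}}{R_{i,j-1}},$$

with $N_{ij}=N_{i,j-1}$ if $R_{i,j-1}=0$. Each $N_i$ is a nonnegative martingale computed from forecasts. With $0/0=0$, induction on $j$ gives

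$$\sum_{l\le j}\frac{\xi_{il}}{N_{il}}+\frac{R_{ij}}{N_{ij}}\le1.\tag{7}$$

Put $\varphi_{ij}=\kappa^{\ell_{ij}-1}$, where $\ell_{ij}=\sum_{l\le j}A_{il}y_l$. Choose a feasible $y_j$ that maximizes $\xi_jy-\pi_j(y)$, where

$$\pi_j(y)=\frac1{\ln\kappa}\sum_iN_{ij}\varphi_{i,j-1}\big(\kappa^{A_{ij}y}-1\big).$$

Call the maximum $b_j\ge0$. If no resource of item $j$ is full afterwards, then

$$\xi_j\le b_j+\pi_j'(y_j)=b_j+\sum_iA_{ij}N_{ij}\varphi_{ij}.\tag{8}$$

This follows from first-order optimality when $y_j<1$, and from $\pi_j(1)\le\pi_j'(1)$ when $y_j=1$.

Let $y^*$ be an optimal policy. Set $c_{ij}=\xi_{ij}/N_{ij}$ if $\ell_{ij}=1$, and $c_{ij}=\min\{\xi_{ij}/N_{ij},A_{ij}\varphi_{ij}y_j^*\}$ otherwise. Then

$$\xi_jy_j^*\le b_j+\sum_iN_{ij}c_{ij},$$

since either one summand equals $\xi_j$ or (8) applies. Also $\sum_jc_{ij}\le\varphi_{id}$. If resource $i$ fills, this is (7). Otherwise it follows from feasibility of $y^*$ and monotonicity of $\varphi_{ij}$ in $j$. The martingale property now gives

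$$\mathbb E\sum_jN_{ij}c_{ij}\le\mathbb E[N_{id}\varphi_{id}]=\frac{N_{i0}}\kappa+\mathbb E\sum_jN_{ij}(\varphi_{ij}-\varphi_{i,j-1}).$$

Sum over $i$, and use $\sum_iN_{i0}\le\kappa L$ and $\ln\kappa\ge1$:

$$s_F\le L+\mathbb E\sum_j\big(b_j+\pi_j(y_j)\ln\kappa\big)\le L+\ln\kappa\ \mathbb E\sum_j\xi_jy_j.$$

Finally, average the fixed MVP plan and $y$ with weights proportional to $1$ and $\ln\kappa$. □

## 6 Conclusion

With $d$ nonnegative uncertain coefficients and nonnegative activities, the MVP solution can lose a factor $d$, but much of that loss can be avoided without a model. In the worst case, knowing the model before the first decision is worth a factor $\Theta(\sqrt d)$ with two stages and $\Theta(d^{2/3})$ with any larger number.

Three questions remain open. We have placed the exponent for forecast policies only between $11/16$ and $3/4$. We have no efficient algorithm for the decisions of Theorems 3.2 and 4.1. For two-stage programs with arbitrary support, we have placed the exponent only between $1/2$ and $2/3$.

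## A Proof of Lemma 3.4

(a) Lotteries form a weak-* compact convex set, on which each $W_F$ is affine and upper semicontinuous. Fix a finite family of models. The function $\sum_F\omega_F(W_F(\lambda)-g_F)$ is affine and upper semicontinuous in $\lambda$, and affine and continuous in $\omega$ on a simplex. Sion's minimax theorem [13] therefore gives a lottery that meets every target in the family. The sets $\{\lambda:W_F(\lambda)\ge g_F\}$ are closed and have the finite intersection property, so they have a common point.

(b) Given $\omega$, put $\bar h=\sum_F\omega_Fh_F$ and $\nu_F=\omega_Fh_F/\bar h$. Let $\lambda=\sum_G\nu_G\sigma_G$. Pairing $(F,G)$ with $(G,F)$ and using the arithmetic–geometric mean inequality, we get

$$\sum_F\omega_FW_F(\lambda)=\bar h\sum_{F,G}\nu_F\nu_G\frac{W_F(\sigma_G)}{h_F}\ge\bar h\sum_{F,G}\nu_F\nu_G(\zeta_F^{\mathsf T}\zeta_G)^\alpha.$$

By Jensen's inequality, this is at least $\bar h\,\|\sum_F\nu_F\zeta_F\|_2^{2\alpha}$. A probability vector in $\mathbb R^d$ has squared norm at least $1/d$. Part (a) thus applies with $g_F=h_F/d^\alpha$. □

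## B Proof of Proposition 3.5

We combine the distant mass used in [8, Proposition 3.5] with Vandermonde moment matching as in [6, 7]. Assume $k\ge2$. For $2\le r\le k$, choose a signed measure $\sigma_r$ on $\{1,\dots,k+1\}$ whose moments of orders $0,\dots,k$ vanish, except that its $r$th moment is 1. Dilate its support by $M$, multiply its weights by $M^{-r}$, and sum over $r$. The resulting measure $\sigma$ has moments 0 at orders 0 and 1, and moments 1 at orders $2,\dots,k$. Moreover, $\int(1+t)\,d|\sigma|(t)=O(1/M)$.

Let $F_1,\dots,F_n$ be the models of either example, and let $tF$ denote $F$ with $\xi$ multiplied by $t$. Form the combination

$$F_i-\int tF_i\,d\sigma(t)+\sum_{l=1}^n\int tF_l\,d|\sigma|(t).$$

After collecting terms, its weights are nonnegative and their total does not depend on $i$. Normalize it to a model $F_i'$, in which the mixture component is revealed at stage 2.

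In every mixed moment of degree $2,\dots,k$, the first two terms cancel. The means also agree across $i$, because the $F_i$ have a common mean. Hence a rule based on these moments uses the same lottery for all $F_i'$.

The value of a first decision is the weighted sum of its values in the components, and $V_{tF_l}=tV_{F_l}\le td$. Thus $V_{F_i'}\to V_{F_i}$ uniformly as $M\to\infty$. The average profits in the two examples were below 2 and 3 by fixed margins, so both lower bounds persist for large $M$. □

## C Proof of Proposition 3.6

Scale profit so that $L=1$. Fix a finitely supported probability $\omega$ on models. Put $S=\mathbb E[s_F]$ and $\beta=\mathbb E[V_F(x_G)]$, where $F$ and $G$ are independent draws from $\omega$.

Draw $n$ models independently, and index all their leaves by $k$, keeping different draws distinct. The matrix $A_{kl}=p(k)^{\mathsf T}a(l)$ is nonnegative and has rank at most $d$. In each column, the entries belonging to any one draw sum to $\mu^{\mathsf T}a(l)\le1$.

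Let $D_k=A_{kk}$. Optimality of the recourse gives $A_{kl}\le D_k$ when $k$ and $l$ belong to the same draw. Let $m_k$ be the largest $A_{kl}$ over $l$ in other draws, or 0 if $n=1$. Set $b_k=D_k+nm_k$, and discard indices with $b_k=0$. Then

$$\sum_k\frac{A_{kl}^2}{b_k}\le1+\frac{n-1}n=:c_n\le2.$$

The matrix $B_{kl}=A_{kl}D_l/\sqrt{b_kb_l}$ has trace $t=\sum_kD_k^2/b_k$ and squared Frobenius norm at most $c_nt$. The trace–rank inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\|B\|_{\rm Fro}^2$, used for a related purpose in [12], gives $t\le c_nd$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_kD_k\Big)^2\le c_nd\sum_kb_k.$$

For $n=1$ this gives $s_F\le d$, and hence $S\le d$. In general, $\mathbb E\sum_kD_k=nS$ and $\mathbb E\sum_km_k\le n^2\beta$. Taking expectations and using Jensen's inequality, we obtain

$$S^2\le2d\,(S/n+n\beta).$$

Choose $n=\lceil4d/S\rceil\le5d/S$. Then $\beta\ge S^3/(20d^2)$.

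Use $x_{\rm MVP}$ with probability $2/3$, and otherwise use $x_G$ with $G$ drawn from $\omega$. The $\omega$-average profit is at least $2/3+\beta/3\ge\beta^{1/3}\ge S/(3d^{2/3})$. Lemma 3.4(a) completes the proof. □

## D Proof of Proposition 4.3

**The program.** Let $\mathcal V$ be the space of polynomials over $\mathbb F_q$ that have degree at most one in each of $X_1,X_2,X_3$. Let $\mathbb K=\mathbb F_{q^4}$. The items are the $q^{16}$ pairs $(f,g)\in\mathcal V\times\mathbb K^2$. For $\tau\in\mathbb F_q^3$, $c\in\mathcal V$ and $b\in\mathbb F_q^4$, define

$$f_{\tau,c,b}=c+b_1+(X_1-\tau_1)\Big(b_2+(X_2-\tau_2)\big(b_3+(X_3-\tau_3)b_4\big)\Big).$$

Let $S(\tau,c)$ be the set of these $q^4$ polynomials as $b$ varies.

Stage 1 selects $\tau'$, $c'$ and a direction $h'$ in $\mathbb K^2$. For $t=1,\dots,4$, stage $t+1$ selects $b_t'$. Stage 6 selects a line with direction $h'$, and stage 7 selects a point $g'$ on it. The selected item is $(f',g')$, where $f'=f_{\tau',c',b'}$.

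**The models.** There is one model for each $(\tau,c,h)$. A uniformly random item $(f,g)$ has coefficient $d$, and all others have coefficient 0. Let $D_1$ be the identity and $D_{t+1}=(\partial/\partial X_t)D_t$. Information arrives as follows.

- For $t=1,\dots,4$, stage $t+1$ reveals $D_tf(\tau)$.
- Stage 6 reveals $f$. If $f\in S(\tau,c)$, it also reveals the line through $g$ with direction $h$.
- Stage 7 reveals $g$ if $f\in S(\tau,c)$, and nothing otherwise.

A planner who knows the model selects $(\tau,c,h)$ and then $b_t'=D_t(f-c)(\tau)$. She obtains the valuable item whenever $f\in S(\tau,c)$. Thus every model has optimum at least $dq^{-4}=q^{12}$.

**Forecast policies.** Fix a deterministic forecast policy, and draw $\tau$, $c$ and $h$ independently and uniformly. Forecasts up to stage 5 depend only on $\tau$ and the revealed values. For fixed $\tau$, the decision $b_t'$ is therefore a function of $\beta_1,\dots,\beta_t$, where $\beta_t=D_t(f-c')(\tau)$. If $f'=f$, then

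$$\beta_t=b_t'+(\tau_t-\tau_t')\beta_{t+1},\qquad t=1,2,3.$$

Whenever $\tau_t\ne\tau_t'$, this determines $\beta_{t+1}$ from its predecessors. Let $r$ be the number of indices with $\tau_t=\tau_t'$. At most $q^{1+r}$ sequences $\beta$ are compatible with $f'=f$, and each determines $f'$. Hence

$$\mathbb P(f'=f)\le q^{-8}\,\mathbb E[q^{1+r}]=q^{-7}(2-1/q)^3\le8q^{-7}.$$

The event $f'=f$ depends only on $(\tau,f)$. Given this pair, $f\in S(\tau,c)$ has probability $q^{-4}$. If $f\notin S(\tau,c)$, nothing about $g$ is revealed, and $g'=g$ has probability $q^{-8}$. If $f\in S(\tau,c)$, then $h'=h$ has probability less than $q^{-4}$. When $h'\ne h$, the selected and revealed lines meet in one point, which is $g$ with probability $q^{-4}$. Altogether,

$$\mathbb P(g'=g\mid\tau,f)\le q^{-8}+q^{-4}\cdot2q^{-4}=3q^{-8}.$$

The average profit is therefore at most $d\cdot8q^{-7}\cdot3q^{-8}=24q$. The same holds for any lottery, so some model has a ratio of at least $q^{11}/24$. □

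## References

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[2] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010.

[3] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

[4] J. Birge. The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming*, 24:314–325, 1982.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

[6] J. Correa et al. On the informativeness of moments in optimal stopping. In *Proceedings of STOC*, 2026.

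[7] A. Cristi, M. Russo, and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090, 2026.

[8] E. Delage, S. Arroyo, and Y. Ye. The value of stochastic modeling in two-stage stochastic programs with cost uncertainty. *Operations Research*, 62(6), 2014. Numbering follows the manuscript of July 15, 2013.

[9] F. Jamshidian. The duality of optimal exercise and domineering claims: A Doob–Meyer decomposition approach to the Snell envelope. *Stochastics*, 79:27–60, 2007.

[10] C. Kardaras. Numéraire-invariant preferences in financial modeling. *Annals of Applied Probability*, 20(5):1697–1728, 2010.

[11] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[12] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

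[13] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.
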